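# Small QBF Encodings of Quantified CTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the structure semantics, QCTL model checking can be handed to a QBF solver. For a formula $\Phi$ and a Kripke structure $\mathcal K$ with $n$ states, Hossain and Laroussinie gave a prenex encoding of size $O(n\cdot|\mathcal K|\cdot|\Phi|)$. We give a polynomial-time reduction to prenex 3-CNF of size
$$O\big(\|\mathcal K\|+|\Phi|+qn+\min\{|\Phi|\log^2 n,\ qn\log\log n\}\big),$$
where $\|\mathcal K\|$ counts states, edges and labels, and $q\ge1$ is the nesting depth of quantifiers. For prenex formulas, a second reduction trades size against added quantifier blocks. We also prove, with no complexity assumption, that the term $qn$ is necessary for polylogarithmic-space reductions that add $o(|\Phi|)$ blocks.

## 1 Introduction

Temporal logics [14] are a standard language for the requirements of reactive systems, and CTL [3] owes much of its success to its efficient model-checking algorithm. Many structural properties, such as counting successors or finding disjoint paths, lie outside CTL. They become expressible with quantifiers over atomic propositions [18, 11], which give the logic QCTL. In the *structure semantics*, a quantifier ranges over the sets of states of the model. QCTL is then as expressive as monadic second-order logic on the reachable part of the model, and its model-checking problem is PSPACE-complete [12].

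Hossain and Laroussinie [7] solve this problem by reductions to the validity of quantified Boolean formulas (QBF). For a structure $\mathcal K$ with $n$ states, their polynomial reductions have size $O(n\cdot|\mathcal K|\cdot|\Phi|)$. The journal version [8] develops these reductions further. All of them expand each temporal modality separately over the transition relation, so the best worst-case size this approach can give is the product $|\Phi|\cdot|\mathcal K|$.

In this paper we go below that product. Let $q\geq 1$ be the nesting depth of quantifiers in $\Phi$, and let $\|\mathcal K\|$ be the size of $\mathcal K$ with its labels included.

- **Arbitrary formulas (Theorem 6).** There is a reduction of size $O(\|\mathcal K\|+qn+|\Phi|\log^2n)$, and also of size $O(\|\mathcal K\|+|\Phi|+qn\log\log n)$. In these bounds, the number of edges is not multiplied by any parameter of the formula.
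- **Prenex formulas (Theorem 2).** For $1\le r\le\lceil\log|\Phi|\rceil$, there is a reduction of size $O(\|\mathcal K\|+|\Phi|+(q+r|\Phi|^{1/r})n)$ that adds $2r-1$ quantifier blocks.
- **Lower bounds (Theorem 10).** On a fixed structure with $n$ states, and for arbitrarily large prenex formulas of size $O(q)$, every polylogarithmic-space reduction needs $\Omega(q\log n)$ variables. If it adds $o(|\Phi|)$ blocks, it needs $(1-\delta)qn$ variables for every $\delta>0$. Theorem 2 matches this up to a constant factor.

Several ingredients are classical. Sharing one copy of a transition relation through a universal quantifier goes back to Savitch [16] and to Stockmeyer and Meyer [19], and it was used for bounded model checking in [4]. We split formulas as in Brent's balancing [1], and we let one player announce intermediate values as in the pebble game of Dymond and Tompa [5]. Encodings that consult the instance as a table were recently studied for SAT in [10], where size is measured in clauses of unbounded width. Our lower bound combines diagonalization with a trade between quantifiers, in the spirit of [6], and iterates a compressing reduction, as in [2].

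Section 2 fixes the notation. Section 3 presents the two reductions, and Section 4 proves the lower bounds. Two standard lemmas are proved in the appendix.

## 2 Definitions

Throughout, $\log t$ stands for $\max(1,\log_2t)$.

### 2.1 Kripke structures

A *Kripke structure* $\mathcal K=\langle V,E,\ell\rangle$ consists of a set of states $V=\{v_1,\dots,v_n\}$, a relation $E\subseteq V\times V$ in which every state has a successor, and a set $\ell(v)$ of atomic propositions for each state $v$. We put
$$|\mathcal K|=|V|+|E|,\qquad \|\mathcal K\|=|\mathcal K|+\sum_{v\in V}|\ell(v)|.$$
We discard the labels that do not occur free in the formula $\Phi$ to be checked. Hence $\|\mathcal K\|\le|\mathcal K|+|\Phi|\,n$.

### 2.2 QCTL

QCTL formulas are given by
$$\varphi,\psi::=p\mid\neg\varphi\mid\varphi\vee\psi\mid\mathbf{EX}\varphi\mid\mathbf E\varphi\mathbf U\psi\mid\mathbf A\varphi\mathbf U\psi\mid\exists p.\varphi ,$$
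with the usual abbreviations. We identify subformulas with nodes of the syntax tree, and $|\Phi|$ is the number of nodes. Each quantifier is assumed to bind its own fresh proposition.

An *environment* $\varepsilon$ assigns sets of states to quantified propositions. We write $[\![\varphi]\!]_\varepsilon$ for the set of states satisfying $\varphi$ under $\varepsilon$. The CTL operators have their usual meaning, and
$$[\![\exists p.\varphi]\!]_\varepsilon=\bigcup_{X\subseteq V}[\![\varphi]\!]_{\varepsilon[p\mapsto X]}.$$
We write $\mathcal K,x\models\Phi$ when $x\in[\![\Phi]\!]_\emptyset$.

The *rank* $q$ of $\Phi$ is the largest number of quantifiers on a branch of its syntax tree. We assume $q\ge1$, adding a dummy quantifier if necessary. A formula is *prenex* if it has the form $\mathcal Q.\varphi$, where $\mathcal Q$ is a sequence of quantifiers $\exists p$ or $\forall p$ and $\varphi$ is in CTL. A *block* is a maximal run of quantifiers of the same kind.

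### 2.3 QBF

The size of a QBF is its number of symbols. As in [7], an occurrence of a variable counts as one symbol. We view a prenex QBF as a game in which Eve sets the existential variables and Adam the universal ones.

We describe matrices by circuits of fan-in two. Following Tseitin [20], such a circuit is equivalent both to $\exists\bar g.(\mathrm{Def}\wedge g_{\rm out})$ and to $\forall\bar g.(\neg\mathrm{Def}\vee g_{\rm out})$, where $\bar g$ has one variable per gate and $\mathrm{Def}$ is a 3-CNF of linear size. A circuit can therefore be absorbed into the innermost block. The result is a 3-CNF if that block is existential, and a 3-DNF otherwise.

A *reduction* maps $(\mathcal K,x,\Phi)$ to a closed prenex QBF that is valid iff $\mathcal K,x\models\Phi$.

## 3 Model-checking QCTL

We fix $\mathcal K$, a state $x$ and a formula $\Phi$ of rank $q$.

### 3.1 Overview

The flat reductions of [7] guess the value of every nested temporal subformula and verify all the guesses. In our reductions, only a few values are announced, and the other player chooses the part of the formula in which the verification continues. In the end a single local check remains, so the structure is written only a constant number of times.

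A *piece* is a nonempty connected set of nodes of the syntax tree, and its *root* is its top node. For a node $\eta$ of a piece $P$, let $P_\eta$ consist of $\eta$ and its descendants in $P$.

**Lemma 1.** *Every piece $P$ with $|P|\ge2$ has a node $\eta$ such that $|P|/4\le|P_\eta|\le3|P|/4$.*

*Proof.* Walk down from the root, always moving to a child $\eta\in P$ with the largest $P_\eta$, and stop as soon as $|P_\eta|\le3|P|/4$. At the previous node the size was some $W>3|P|/4$, so $W\ge2$. Nodes have at most two children, hence $|P_\eta|\ge\lceil (W-1)/2\rceil\ge W/3>|P|/4$. ∎

The first such $\eta$ in preorder is the *split node* of $P$. To *split* $P$ is to replace it by the pieces $P_\eta$ and $P\setminus P_\eta$. A chain of successive splits has length $O(\log|\Phi|)$. A piece obtained in this way is thus described by its root and the roots of $O(\log|\Phi|)$ removed subtrees. From this description, its split node can be computed in polynomial time and space $O(\log^2|\Phi|)$.

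### 3.2 Reduction via shared registers

The first reduction, called REG, applies to a prenex formula $\Phi=\mathcal Q.\varphi$. We may assume that the last block of $\mathcal Q$ is existential. Otherwise we encode the prenex form of $\neg\Phi$ and negate the result.

**Partitions.** Let $s=|\varphi|$, fix an integer $r\ge1$, and put $\beta=\lceil s^{1/r}\rceil$. We define partitions $\Pi_0,\dots,\Pi_r$ of the syntax tree of $\varphi$ into pieces. The partition $\Pi_0$ has a single piece. We obtain $\Pi_j$ from $\Pi_{j-1}$ by repeatedly splitting the pieces with more than $\beta^{r-j}$ nodes. Thus $\Pi_r$ consists of singletons.

A piece of $\Pi_{j-1}$ has at most $\beta^{r-j+1}$ nodes. If it is divided at step $j$, each of its subpieces in $\Pi_j$ has more than $\beta^{r-j}/4$ nodes, by Lemma 1. So it has at most $4\beta$ subpieces, which we number from $1$.

**Registers.** A *register* $X$ is a vector $(X^v)_{v\in V}$ of Boolean variables, read as a set of states. We use registers $X_0$, $Z$, and $X_{j,i}$ for $1\le j\le r$ and $1\le i\le4\beta$.

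Each node $\theta$ receives a register $\mathrm{reg}(\theta)$. The root $\varphi$ receives $X_0$. For another node $\theta$, let $j$ be least such that $\theta$ is the root of a piece of $\Pi_j$. If that piece is subpiece number $i$ of a piece of $\Pi_{j-1}$, then $\mathrm{reg}(\theta)=X_{j,i}$. Many nodes may share a register.

**Prefix.** Let $\widehat{\mathcal Q}$ be $\mathcal Q$ with each proposition $p$ replaced by variables $p^{v_1},\dots,p^{v_n}$. The prefix is
$$\widehat{\mathcal Q}\ \ \exists X_0\ \exists(X_{1,i})_i\ \forall\sigma_1\ \ \exists(X_{2,i})_i\ \forall\sigma_2\ \cdots\ \exists(X_{r,i})_i\ \forall\sigma_r\ \forall Z ,$$
where each $\sigma_j$ is a positive integer coded on $\lceil\log4\beta\rceil$ bits.

These integers select pieces $P^0\supseteq\dots\supseteq P^r$ with $P^j\in\Pi_j$. If $P^{j-1}$ is not divided at step $j$, then $P^j=P^{j-1}$. Otherwise $P^j$ is its subpiece number $\sigma_j$, and the selection fails if there is no such subpiece.

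**Matrix.** Suppose that $P^r=\{\theta\}$. Let $Y=\mathrm{reg}(\theta)$, and let $Y_1,Y_2$ be the registers of the children of $\theta$, where these exist. Table 1 defines a monotone map $F$ on sets of states. There, $\mathrm{pre}_\exists(Z)$ and $\mathrm{pre}_\forall(Z)$ are the sets of states having some successor, respectively all successors, in $Z$.

| $\theta$ | $F(Z)$ |
|---|---|
| $p$ | the set of states labelled by $p$ |
| $\neg\theta_1$ | $V\setminus Y_1$ |
| $\theta_1\vee\theta_2$ | $Y_1\cup Y_2$ |
| $\mathbf{EX}\theta_1$ | $\mathrm{pre}_\exists(Y_1)$ |
| $\mathbf E\theta_1\mathbf U\theta_2$ | $Y_2\cup(Y_1\cap\mathrm{pre}_\exists(Z))$ |
| $\mathbf A\theta_1\mathbf U\theta_2$ | $Y_2\cup(Y_1\cap\mathrm{pre}_\forall(Z))$ |

*Table 1. The map checked at the selected node.*

If the selection fails, we take $Y=\emptyset$ and $F(Z)=\emptyset$ for all $Z$. The matrix is
$$X_0^x\ \wedge\ F(Y)\subseteq Y\ \wedge\ \big(F(Z)\subseteq Z\Rightarrow Y\subseteq Z\big).\tag{1}$$
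By the Knaster–Tarski theorem, the last two conjuncts hold for all $Z$ exactly when $Y$ is the least fixed point of $F$. Universal quantification is used in the same way in [12, 7].

**Theorem 2.** *Let $\Phi$ be prenex with $k$ blocks, and let $1\le r\le\lceil\log|\Phi|\rceil$. Then REG produces a prenex QBF that is valid iff $\mathcal K,x\models\Phi$. It has $k+2r-1$ blocks, a 3-CNF or 3-DNF matrix, and size*
$$O\big(\|\mathcal K\|+|\Phi|+(q+r|\Phi|^{1/r})\,n\big).$$
*It is computable in polynomial time and polylogarithmic space.*

*Proof.* Fix values for the variables of $\widehat{\mathcal Q}$, and let $\varepsilon$ be the corresponding environment. It suffices to show that Eve wins the rest of the game iff $x\in[\![\varphi]\!]_\varepsilon$. Call a node $\eta$ *right* if $\mathrm{reg}(\eta)$ contains exactly $[\![\eta]\!]_\varepsilon$, and *wrong* otherwise. If the children of the selected node $\theta$ are right, the least fixed point of $F$ is $[\![\theta]\!]_\varepsilon$.

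Assume $x\in[\![\varphi]\!]_\varepsilon$. Eve first makes $\varphi$ right, so that $X_0^x$ holds. In round $j$, she makes right the roots of the subpieces of $P^{j-1}$ other than the root of $P^{j-1}$ itself. This is possible because these nodes have distinct registers $X_{j,i}$. If the selection fails, she wins. Otherwise let $P^r=\{\theta\}$. The root of every $P^j$ is right by induction, so $\theta$ is right. Let $\eta$ be a child of $\theta$, and let $j$ be least with $\eta\notin P^j$. Then $\eta$ is the root of a subpiece of $P^{j-1}$ but not of $P^{j-1}$, so Eve made it right in round $j$. Hence (1) holds for all $Z$.

Assume $x\notin[\![\varphi]\!]_\varepsilon$. Eve loses unless she sets $X_0^x$ to true, which makes $\varphi$ wrong. Adam maintains the following invariant: the root of $P^j$ is wrong, and every node outside $P^j$ whose parent is in $P^j$ is right. All these nodes are roots in $\Pi_j$, so their registers are set by round $j$. The invariant holds for $j=0$.

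In round $j$, at least one subpiece of $P^{j-1}$ has a wrong root, namely the top one. Adam selects such a subpiece whose root is deepest. A node just below that subpiece is either outside $P^{j-1}$ or the root of a deeper subpiece, and in both cases it is right. The invariant is therefore preserved. At the end, $\theta$ is wrong and its children are right. So $Y$ is not the least fixed point of $F$, and some $Z$ falsifies (1).

We now build a circuit for (1).

- *Selection.* Any two pieces of $\Pi_0\cup\dots\cup\Pi_r$ are nested or disjoint, so there are at most $2s-1$ of them. Each gets a signal. We put $\mathrm{sel}_{P^0}=\top$, and $\mathrm{sel}_{P'}=\mathrm{sel}_P\wedge[\sigma_j=i]$ when $P$ is divided at step $j$ and $P'$ is its subpiece number $i$. With one decoder for each $\sigma_j$, this costs $O(s+r\beta)$ gates.
- *Operands.* For a register $X$, let $\mathrm{use}_X$ be the disjunction of the signals $\mathrm{sel}_{\{\theta\}}$ with $\mathrm{reg}(\theta)=X$. Then $Y^v=\bigvee_X(\mathrm{use}_X\wedge X^v)$. Each node occurs in one disjunction, so the cost is $O(s+r\beta n)$. We compute $Y_1$ and $Y_2$ in the same way.
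- *Propositions.* Let $\mathrm{use}_p$ be the disjunction of the signals of the leaves $p$. At a state $v$, the first row of Table 1 is computed by $\bigvee_{p\text{ in }\mathcal Q}(\mathrm{use}_p\wedge p^v)\vee\bigvee_{p\in\ell(v)}\mathrm{use}_p$. The total cost is $O(s+qn+\|\mathcal K\|)$.
- *The check.* Six signals, of total cost $O(s)$, tell which row of Table 1 applies. Then $F(Y)$, $F(Z)$ and the three inclusions cost $O(|\mathcal K|)$.

If the selection fails, all the signals of singletons are false, which gives the empty sets required. The costs add up to the stated bound, which also covers the prefix. Eve's first round joins the last block of $\widehat{\mathcal Q}$, and the gate variables join the final universal block. This gives $k+2r-1$ blocks. The time and space bounds follow by enumerating the pieces depth-first, using the descriptions of Section 3.1. ∎

With $r=1$, one added block gives size $O(|E|+|\Phi|\,n)$. With $r=\lceil\log|\Phi|\rceil$, the size is
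$$O\big(\|\mathcal K\|+|\Phi|+(q+\log|\Phi|)\,n\big).\tag{2}$$
REG always adds a block, whereas the bit-vector reduction of [7] adds none when the innermost block is existential.

### 3.3 Reduction via an evaluation game

The second reduction, called GAME, applies to every formula. It avoids the prenex normal form, which may increase the rank considerably. We first define a game with short plays, and then encode its referee.

Remove from the syntax tree of $\Phi$ the edge below each quantifier, and call the resulting pieces *layers*. A quantifier is thus a leaf of its layer. A layer is *temporal* if it contains a temporal modality. Let $d$ be the largest number of temporal layers that meet one branch. We have $d\le q+1$, and $d\le1$ if $\Phi$ is prenex.

The game has an integer parameter $h\ge0$. At each moment one player, the *defender*, supports a claim, and the other is the *opponent*. The claim $\theta(v)$ says that $\theta$ holds at $v$ under the current environment. Initially Eve defends $\Phi(x)$. During a play, a subformula may be *frozen* to a set $X$. From then on it is read as an atomic proposition that holds exactly on $X$.

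When the play enters a layer, it goes through two phases.

**Cuts.** This phase takes place only in temporal layers. It maintains a piece $P$, initially the whole layer, whose root is the subject of the current claim. The following round is played $h$ times, or until $|P|=1$. Let $\eta$ be the split node of $P$. The defender announces a set $X\subseteq V$, and the opponent has two options.

- *Accept.* The node $\eta$ is frozen to $X$, the piece becomes $P\setminus P_\eta$, and the claim is unchanged.
- *Challenge a state $v'$.* The piece becomes $P_\eta$ and the claim becomes $\eta(v')$. The players keep their roles if $v'\in X$, and exchange them otherwise.

**Descent.** The claim is rewritten according to Table 2, where $\lambda=\lceil\log n\rceil$. The defender resolves $\exists$ and $\vee$, the opponent resolves $\wedge$, and $\neg$ exchanges the roles. The rule for $\exists p$ leads to a new layer. The play ends on a proposition, a frozen node, an equality or an edge test, and the defender wins iff that claim is true.

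| Claim | Rewritten as |
|---|---|
| $(\neg\varphi)(v)$ | $\neg\,\varphi(v)$ |
| $(\varphi\vee\psi)(v)$ | $\varphi(v)\vee\psi(v)$ |
| $(\exists p.\varphi)(v)$ | $\exists X\subseteq V.\ \varphi(v)$, with $p$ now mapped to $X$ |
| $(\mathbf{EX}\varphi)(v)$ | $\exists v'.\ E(v,v')\wedge\varphi(v')$ |
| $(\mathbf E\varphi\mathbf U\psi)(v)$ | $\exists v'.\ \mathrm{Path}^{\varphi}_\lambda(v,v')\wedge\psi(v')$ |
| $(\mathbf A\varphi\mathbf U\psi)(v)$ | $\neg\exists v',v''.\ \mathrm{Path}^{\neg\psi}_\lambda(v,v')\wedge\neg\psi(v')\wedge\big[\neg\varphi(v')\vee\big(E(v',v'')\wedge\mathrm{Path}^{\neg\psi}_\lambda(v'',v')\big)\big]$ |
| $\mathrm{Path}^\chi_{i+1}(v,v')$ | $\exists v''.\ \mathrm{Path}^\chi_i(v,v'')\wedge\mathrm{Path}^\chi_i(v'',v')$ |
| $\mathrm{Path}^\chi_0(v,v')$ | $v=v'\vee\big(E(v,v')\wedge\chi(v)\big)$ |

*Table 2. Rules of the descent.*

Moves are written in binary. A set takes $n$ bits and a state takes $\lambda$ bits, with unused codes standing for $v_1$.

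**Lemma 3.** *Eve wins this game iff $\mathcal K,x\models\Phi$. Every play has at most $T$ bits, where*
$$T=O\big(|\Phi|+(q+dh)\,n+(3/4)^h\,|\Phi|\log^2n\big).$$

*Proof.* The game is finite. We show by backward induction that the defender wins from a position iff its claim is true, with frozen nodes read as their sets.

The claim $\mathrm{Path}^\chi_i(v,v')$ means that some path of length at most $2^i$ leads from $v$ to $v'$ and satisfies $\chi$ at every position before the last. For $i=\lambda$ the length bound is no restriction. Each row of Table 2 is then an equivalence. In particular, $\mathbf A\varphi\mathbf U\psi$ fails exactly when a path of $\neg\psi$-states reaches either a state that also violates $\varphi$ or a cycle of $\neg\psi$-states. This settles the moves of the descent.

Consider a cut with claim $\theta(v)$ and split node $\eta$. Let $X^*$ be the current true value of $\eta$. No quantifier lies on the way from $\theta$ down to the parent of $\eta$, so freezing $\eta$ to $X^*$ does not change the truth of $\theta(v)$. If the claim is true, the defender announces $X^*$ and wins after either answer. If it is false, the opponent accepts when $X=X^*$, and otherwise challenges a state on which $X$ and $X^*$ differ. In both cases the opponent wins.

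For the length, note that a play moves down a single branch. Quantifiers cost at most $qn$ bits, and the other nodes of non-temporal layers cost $O(|\Phi|)$ in total. In a temporal layer with $s'$ nodes, the cuts cost $O(hn)$ bits and leave a piece with at most $\max(1,(3/4)^hs')$ nodes. Every node of the layer just below this piece is frozen, so the descent rewrites only nodes of the piece. Each of them, apart from a quantifier, costs $O(\log^2n)$ bits. Summing over at most $d\le q+1$ disjoint layers, and using $\log^2n=O(n)$, gives the bound. ∎

The referee of this game consults $\mathcal K$ many times, and a direct encoding would copy $\mathcal K$ each time. The next two lemmas avoid this. The first is the construction of Stockmeyer and Meyer [19], with the input read only once at the end, as in [15]. The second is due to Shannon [17]. Both are proved in Appendix A.

A deterministic Turing machine *with access to* a function $u:\{0,1\}^a\to\{0,1\}$ has one work tape with $a$ marked address cells. At each step it receives the value of $u$ at the current address.

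**Lemma 4.** *Fix such a machine $R$. Given $S\ge a$, one can build in space $O(\log S)$ a quantifier prefix $\mathcal Z$ and a propositional formula $\tau$, both of size $O(S^2)$, with the following property. The prefix ends with an existential block and binds, among others, $a$ variables $\bar\imath$ and a variable $b$. For every $u$ on which $R$ halts within space $S$,*
$$R\text{ accepts}\iff\mathcal Z.\big(\tau\wedge(b\Leftrightarrow u(\bar\imath))\big).$$

**Lemma 5.** *Given a word of $B$ bits, one can build in logarithmic space a circuit of size $O(B/\log B)$ that maps each position, written in binary, to the bit at that position.*

We can now prove the main result.

**Theorem 6.** *For every QCTL formula $\Phi$ of rank $q\geq1$, every Kripke structure $\mathcal K$ with $n$ states and every state $x$, one can compute a prenex 3-CNF QBF that is valid iff $\mathcal K,x\models\Phi$ and has size*
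$$O\big(\|\mathcal K\|+|\Phi|+qn+\min\{|\Phi|\log^2n,\ d\,n\log\log n\}\big).$$
*Here $d\le q+1$, and $d\le1$ if $\Phi$ is prenex. The contribution $|E|$ to $\|\mathcal K\|$ can be replaced by $\min\{|E|,n^2/\log n\}$. The computation takes polynomial time and polylogarithmic space.*

*Proof.* In Lemma 3, take whichever of $h=0$ and $h=\lceil5\log\log n\rceil$ gives the better bound. In the second case $(3/4)^h\le1/\log^2n$. Hence
$$T=O\big(|\Phi|+qn+\min\{|\Phi|\log^2n,\ d\,n\log\log n\}\big).$$

Consider the prefix $\exists e_1\forall f_1\cdots\exists e_T\forall f_T$. An assignment determines a play: its $j$-th bit is $e_j$ if the earlier bits make it Eve's turn, and $f_j$ if they make it Adam's turn. All other variables are ignored. A winning strategy of either player in the evaluation game remains winning in this form. So $\mathcal K,x\models\Phi$ iff this prefix, followed by "Eve wins the play", is true.

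Let $I=\|\mathcal K\|+|\Phi|$, and write the instance, together with $h$, as a self-delimiting word of $B=O(I\log I)$ bits. Let $u$ give access to this word and to the assignment, with one address bit distinguishing the two. Since $T\le I^{O(1)}$, addresses have $O(\log I)$ bits.

A fixed machine $R$ with access to $u$ determines the winner in space $O(\log^2I)$, by replaying the game. It stores:

- its position in the assignment and the identity of the defender;
- the current claim, which involves a constant number of nodes, states and counters;
- the at most $h$ frozen nodes of the current layer, each with a pointer to the move that announced its set.

These data determine the current piece, and hence its split node. Announced sets are never stored, since one bit can be read through the pointer. If the play ends on a quantified proposition $p$, the machine replays the game once more to locate the set chosen for $p$. That move exists, because cuts stay inside a layer and so never jump over a quantifier.

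Apply Lemma 4 to $R$ with $S=O(\log^2I)$. The output is
$$\exists e_1\forall f_1\cdots\exists e_T\forall f_T\ \ \mathcal Z.\big(\tau\wedge(b\Leftrightarrow u(\bar\imath))\big).$$
We compute $u(\bar\imath)$ by the circuit of Lemma 5 for the instance, and by a multiplexer of size $O(T)$ for the variables $e_j,f_j$. The gate variables join the last existential block. The total size is $O(T+B/\log B+\log^4I)=O(T+I)$. All parts are generated within the stated time and space.

Finally, let $I'=I-|E|$, so that $\log I=O(\log I')$. If $E$ is written as an adjacency matrix, then $B=O(n^2+I'\log I')$. The size becomes $O(T+I'+n^2/\log n)$. ∎

This bound is always $O(|E|+|\Phi|\,n)$. It simplifies to $O(\|\mathcal K\|+qn)$ whenever $|\Phi|\le n/\log^2n$. For prenex formulas it is $O(\|\mathcal K\|+|\Phi|+qn)$ as soon as $q\ge\log\log n$.

For example, the resource distribution formula of [7], with $k$ targets and distance $t$, has size $O(kt)$ and rank $O(k)$. On the grids considered there, GAME has size $O(kn+kt\log^2n)$. The general bound of [7] gives $O(ktn^2)$.

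## 4 Lower bounds

Both reductions contain the term $qn$, which can be much larger than the input. In this section we ask whether it can be removed.

For $n\ge2$, let $\mathcal K_n$ have states $v_1,\dots,v_n$, edges $(v_1,v_j)$ and $(v_j,v_1)$ for all $j$, and labels $\ell(v_j)=\{\mathrm{id}_j\}$. Then $\|\mathcal K_n\|\le4n$. We keep $n$ fixed and let the formula grow. The idea is that a reduction with too few variables could be iterated to shorten a quantified game, which diagonalization forbids.

### 4.1 A diagonal language

For a binary word $w$, write $m=|w|$ and $N=2m^4$. Asymptotic notation in the proofs below refers to $m\to\infty$.

Let $\mathcal U$ be the following machine, with read-only input $(w,y)$ where $y\in\{0,1\}^N$. It reads $w$ as the code of a deterministic machine followed by padding, and simulates that machine on $(w,y)$. It accepts if the simulation accepts within $m$ cells and $2^m$ steps, and rejects otherwise. Define
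$$w\in D\iff\forall y_1\exists y_2\cdots\forall y_{N-1}\exists y_N.\ \ \mathcal U\text{ rejects }(w,y).$$

A *presentation* of $D$ consists of Boolean quantifier prefixes $\mathcal Q_w$, computable from $w$ in polylogarithmic space, and of a halting machine $M$ with workspace $O(m)$. We require that, for all sufficiently long $w$,
$$w\in D\iff\mathcal Q_w\,y.\ M\text{ accepts }(w,y).$$
The presentation is *light* if the workspace of $M$ is polylogarithmic in $m$.

**Lemma 7.** *No light presentation of $D$ has at most $N/2$ variables for all sufficiently long $w$.*

*Proof.* Suppose there is one, with machine $M$. Let $M'$ simulate $M$, reading the $t$-th variable from $y_{2t-1}$ if it is existential and from $y_{2t}$ if it is universal. The machine $M'$ uses polylogarithmic space, and so runs in quasi-polynomial time. If $w$ is a code of $M'$ with enough padding, $\mathcal U$ therefore agrees with $M'$ on every $(w,y)$. Then $w\in D$ iff $\exists y_1\forall y_2\cdots\forall y_N.\ \mathcal U$ accepts $(w,y)$. This last condition says that $w\notin D$, a contradiction. ∎

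We can lower the number of blocks at the price of more variables.

**Lemma 8.** *For every fixed integer $L\ge1$, the language $D$ has a presentation with at most $N/L+2$ blocks, each with fewer than $2^L$ variables.*

*Proof.* Divide the prefix that defines $D$ into groups of $L$ pairs $\forall\exists$, the last group possibly being shorter. Within a group, a strategy for Adam is a table of at most $1+2+\dots+2^{L-1}=2^L-1$ bits. For any winning condition, Eve wins the group iff every such table has a winning reply. We may thus replace each group by a universal block for the table, followed by an existential block for Eve's at most $L$ bits. The machine recovers each original $y_t$ from its group and runs $\mathcal U$. ∎

### 4.2 From presentations to QCTL

A quantified proposition over $\mathcal K_n$ stores $n$ variables. The next lemma shows that they can all be used by a formula whose size is linear in the number of propositions.

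**Lemma 9.** *There is an absolute constant $c$ with the following property. Fix $n\ge2$ and a presentation with $O(N)$ variables, in $k$ blocks of sizes $t_1,\dots,t_k$ (depending on $w$). From $w$ one can compute, in polylogarithmic space, a prenex formula $\Phi_w$ of rank $q$ such that, for all sufficiently long $w$:*

1. *$\mathcal K_n,v_1\models\Phi_w$ iff $w\in D$;*
2. *$m^3\le q\le\sum_i\lceil t_i/n\rceil+o(N)$, and $\Phi_w$ has at most $k+o(N)$ blocks;*
3. *$|\Phi_w|\le cq$.*

*Proof.* Replace the $i$-th block by $\lceil t_i/n\rceil$ propositional quantifiers of the same kind. This gives a prefix $\mathcal Q$ over propositions $p_1,\dots,p_{q_0}$. Each variable is stored as the value of some $p_i$ at some state $v_j$, and the pair $(i,j)$ is computable from $w$ and the index of the variable in polylogarithmic space.

Let $u(0,i,j)$ be bit $i$ of a self-delimiting code of $w$, and let $u(1,i,j)$ be the value of $p_i$ at $v_j$. A machine with access to $u$ simulates $M$ in space $O(m)$. Lemma 4 gives $\mathcal Z$ and $\tau$ of size $O(m^2)$ for this machine.

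Treat each variable $z$ of $\mathcal Z$ as a quantified proposition, and put $\hat z=\mathbf{EX}(\mathrm{id}_1\wedge z)$. At every state, $\hat z$ equals the value of $z$ at $v_1$. Let $\hat\tau$ be $\tau$ with each $z$ replaced by $\hat z$.

Write the address variables as $(f,\bar\imath,\bar\jmath)$. Let $\mathrm{mux}(\bar\imath;\alpha_1,\dots,\alpha_t)$ be the binary decision tree that selects the formula with index $\bar\imath$, testing the relevant bits through their formulas $\hat z$. For atomic or constant $\alpha_i$, it has size $O(t)$ with an absolute constant. At $v_1$, the value of $u$ on every address in use is expressed by
$$\Gamma=\big(\neg\hat f\wedge\mathrm{mux}(\bar\imath;\text{code of }w)\big)\vee\Big(\hat f\wedge\mathbf{EX}\big(\mathrm{mux}(\bar\imath;p_1,\dots,p_{q_0})\wedge\mathrm{mux}(\bar\jmath;\mathrm{id}_1,\dots,\mathrm{id}_n)\big)\Big).$$

Let $\mathcal D$ be a sequence of $m^3$ dummy existential quantifiers, and put
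$$\Phi_w=\mathcal Q\ \mathcal Z\ \mathcal D.\ \big(\hat\tau\wedge(\hat b\Leftrightarrow\Gamma)\big).$$
Item 1 follows from Lemma 4. Item 2 holds because $q=q_0+m^3+O(m^2)$. Finally, $|\Phi_w|\le c_0q+O(m^2)$ for an absolute constant $c_0$, and only the second term has a constant depending on $n$ or on the presentation. Since $q\ge m^3$, item 3 holds with $c=c_0+1$. ∎

### 4.3 The number of variables

Call a prenex formula of rank $q$ *short* if $|\Phi|\le cq$.

**Theorem 10.** *Let $\rho$ be a reduction for prenex formulas that is computable in polylogarithmic space, and let $n\ge2$.*

*(a) There are short formulas $\Phi$ of arbitrarily large rank $q$ such that $\rho(\mathcal K_n,v_1,\Phi)$ has at least $\frac13q\lfloor\log n\rfloor$ variables.*

*(b) Suppose that, on $\mathcal K_n$, the reduction $\rho$ adds $o(|\Phi|)$ blocks to those of $\Phi$. Then for every $0<\delta<1$ there are short formulas $\Phi$ of arbitrarily large rank $q$ such that $\rho(\mathcal K_n,v_1,\Phi)$ has at least $(1-\delta)qn$ variables.*

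*Proof.* Given a presentation with $O(N)$ variables, apply Lemma 9 and then $\rho$. The QBF $\rho(\mathcal K_n,v_1,\Phi_w)$ is computable from $w$ in polylogarithmic space, and so has quasi-polynomial length. Boolean formulas can be evaluated in logarithmic space [13]. Hence its matrix can be evaluated in space polylogarithmic in $m$, by recomputing its symbols when they are needed. These QBFs therefore form a light presentation of $D$, which we call the *image* of the original one.

(a) Suppose the statement fails, so that every short formula of large rank gives fewer variables than stated. Take the presentation of Lemma 8 with $L=\lfloor\log n\rfloor$. Each block fits into one proposition, so $q\le N/L+o(N)$. The image has at most $qL/3\le N/3+o(N)$ variables, contradicting Lemma 7.

(b) Suppose the statement fails for some $\delta$, and let $L=\lceil8n/\delta\rceil$. Call a presentation *$\gamma$-small* if, for all sufficiently long $w$, it has at most $\gamma N$ variables and at most $N/L+o(N)$ blocks. The presentation of Lemma 8 is $2^L$-small.

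Consider a $\gamma$-small presentation, for a constant $\gamma\ge1/2$. By Lemma 9,
$$qn\le\gamma N+\frac{nN}{L}+o(N)\le\Big(1+\frac\delta4\Big)\gamma N+o(N).$$
For long $w$, its image thus has at most $(1-\delta)qn\le(1-\delta/2)\gamma N$ variables. Since $|\Phi_w|$ tends to infinity and is $O(N)$, the reduction adds $o(N)$ blocks. So the image is $(1-\delta/2)\gamma$-small.

After a number of iterations that depends only on $n$ and $\delta$, we obtain a light $\gamma$-small presentation with $\gamma<1/2$. This contradicts Lemma 7. ∎

**Corollary 11.** *No polylogarithmic-space reduction has size $O(\|\mathcal K\|+|\Phi|)$. If such a reduction adds $o(|\Phi|)$ blocks to prenex formulas on each fixed structure, then its number of variables is not bounded by $C(\|\mathcal K\|+|\Phi|)+(1-\delta)qn$ for any constants $C$ and $0<\delta<1$.*

*Proof.* For short formulas, $\|\mathcal K_n\|+|\Phi|\le4n+cq$. Choose first $n$ large and then $q$ large. The first assertion follows from Theorem 10(a), and the second from Theorem 10(b) with $\delta/2$. ∎

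REG with $r=\lceil\log|\Phi|\rceil$ satisfies the hypotheses of Theorem 10(b). By (2), it has size $O(qn)$ on short formulas over $\mathcal K_n$, so it is optimal in that class up to a constant factor.

The leading constant in Theorem 10(b) is also exact. Before the gate variables are added, this version of REG has $qn+O(n\log|\Phi|)$ variables. Its circuit has logarithmic depth, so it can be unfolded into a formula of polynomial size with no further variables.

The term $\|\mathcal K\|$ is needed under the Exponential Time Hypothesis. A fixed QCTL formula expresses 3-colourability of connected graphs. For this formula, a polynomial-time reduction of size $o(\|\mathcal K\|)$ would decide the problem in time $2^{o(|V|+|E|)}$, which the hypothesis excludes [9].

## 5 Conclusion

Every QCTL model-checking instance has a QBF encoding whose size is at most $O(\log\log n)$ times $\|\mathcal K\|+|\Phi|+qn$. The factor is constant when $|\Phi|\le n/\log^2n$. For prenex formulas, one added block already gives size $O(|E|+|\Phi|\,n)$. The term $qn$ is unavoidable for polylogarithmic-space reductions that add $o(|\Phi|)$ blocks.

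We do not know whether the factor $\log\log n$ can be removed from Theorem 6, or whether Theorem 10(b) holds without the restriction on blocks. The reductions have not been implemented. GAME has large constants and many alternations, while REG is a direct circuit construction and is the natural candidate for a comparison with the tool of [7, 8].

## References

1. R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21(2), 1974.
2. Y. Chen, J. Flum and M. Müller. Lower bounds for kernelizations and other preprocessing procedures. *Theory Comput. Syst.* 48(4), 2011.
3. E. M. Clarke and E. A. Emerson. Design and synthesis of synchronization skeletons using branching-time temporal logic. *Logics of Programs*, 1981.
4. N. Dershowitz, Z. Hanna and J. Katz. Bounded model checking with QBF. *SAT*, 2005.
5. P. W. Dymond and M. Tompa. Speedups of deterministic machines by synchronous parallel machines. *J. Comput. Syst. Sci.* 30(2), 1985.
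6. L. Fortnow. Time-space tradeoffs for satisfiability. *J. Comput. Syst. Sci.* 60(2), 2000.
7. A. Hossain and F. Laroussinie. From Quantified CTL to QBF. *TIME*, LIPIcs 147, 11:1–11:20, 2019. arXiv:1906.10005.
8. A. Hossain and F. Laroussinie. QCTL model-checking with QBF solvers. *Inf. Comput.* 280, 2021. arXiv:2010.03185.
9. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4), 2001.
10. A. Krapivin, B. Przybocki and B. Subercaseaux. The CNF encoding complexity of Boolean functions. arXiv:2611.05614, 2026.
11. O. Kupferman. Augmenting branching temporal logics with existential quantification over atomic propositions. *CAV*, 1995.
12. F. Laroussinie and N. Markey. Quantified CTL: expressiveness and complexity. *Log. Methods Comput. Sci.* 10(4), 2014.
13. N. Lynch. Log space recognition and translation of parenthesis languages. *J. ACM* 24(4), 1977.
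14. A. Pnueli. The temporal logic of programs. *FOCS*, 1977.
15. W. L. Ruzzo. On uniform circuit complexity. *J. Comput. Syst. Sci.* 22(3), 1981.
16. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4(2), 1970.
17. C. E. Shannon. The synthesis of two-terminal switching circuits. *Bell Syst. Tech. J.* 28(1), 1949.
18. A. P. Sistla. *Theoretical Issues in the Design and Verification of Distributed Systems*. PhD thesis, Harvard University, 1983.
19. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
20. G. S. Tseitin. On the complexity of derivation in propositional calculus. *Studies in Constructive Mathematics and Mathematical Logic II*, 1968.

## A Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Write a configuration of $R$ as a word of $g=O(S)$ bits, with the control state recorded in the scanned cell and the address on a separate track. Halting configurations are their own successors. Each cell of the next configuration is a function of three cells of the current one and of the answer $b$. Hence a formula $\mathrm{Step}(C,C',b)$ of size $O(S)$ describes one step.

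Let $\mathcal Z$ be
$$\exists C_0,C_0'\ \ \exists H_1\,\forall z_1\,\exists C_1,C_1'\ \cdots\ \exists H_g\,\forall z_g\,\exists C_g,C_g'\ \ \exists b ,$$
where capital letters stand for vectors of $g$ variables. Let $\bar\imath$ be the address bits of $C_g$. The formula $\tau$ says that:

- $C_0$ is the initial configuration and $C_0'$ is accepting;
- for $1\le j\le g$, the pair $(C_j,C_j')$ equals $(C_{j-1},H_j)$ if $z_j$ is false, and $(H_j,C_{j-1}')$ otherwise;
- $\mathrm{Step}(C_g,C_g',b)$ holds.

Both $\mathcal Z$ and $\tau$ have size $O(S^2)$ and are generated with a constant number of counters.

Suppose that the variables up to $C_j,C_j'$ have been set consistently with the first two conditions. By descending induction on $j$, the rest of $\mathcal Z.(\tau\wedge(b\Leftrightarrow u(\bar\imath)))$ is true iff $C_j'$ is reached from $C_j$ in exactly $2^{g-j}$ steps. For $j=g$, this is the third condition with the correct answer $b$. In the inductive step, $H_{j+1}$ is the midpoint and $z_{j+1}$ selects a half. A halting run has fewer than $2^g$ steps, so the case $j=0$ proves the lemma. ∎

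*Proof of Lemma 5.* We may assume $B\geq4$. Let $t=\lceil\log B\rceil$, and choose an integer $e\geq0$ with $t/4<2^e\le t/2$. There are at most $2^{t/2}$ Boolean functions of the last $e$ address bits. Compute each of them by a decision tree of size $O(t)$. A decision tree on the other $t-e$ bits then selects the function prescribed by the corresponding segment of the word. The size is $O(t\,2^{t/2}+2^{t-e})=O(B/\log B)$. Every gate has a name of $O(t)$ bits, from which its inputs are computable in logarithmic space. ∎
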